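# Preference-centric Bandits on Every Instance

Claude

*Autonomous unpublished manuscript*

## Optimal Regret Rates without Gaps, Concavity, or Light Tails

**Abstract.** In a preference-centric bandit, the learner is scored by a distorted expectation, called a *preference metric* (PM), of the mixture of arms it has played. Tatlı, Mukherjee, Prashanth, Shanmugam, and Tajer bounded the regret on a fixed sub-Gaussian instance for PMs that are Hölder continuous with exponent $q$. Their algorithms need a gap exponent of the instance, and their general bounds decay no faster than $T^{-q/3}$ in the horizon $T$. We remove the gap assumption and determine the optimal rates. For every Hölder PM, concave or not, one algorithm has regret $O(T^{-q/2})$ on every sub-Gaussian instance, and this rate cannot be improved. For every Lipschitz distortion in an analytic class, a second algorithm has regret $O(m_T\log T/T)$ on every such instance, where $m_T\to\infty$ arbitrarily slowly. The optimal mixture may be non-unique, degenerate, or on the boundary of the simplex, and the factor $m_T$ is necessary. Among Denjoy–Carleman smoothness classes, the fast rate holds exactly for the quasi-analytic ones. We also find the optimal exponents for heavy-tailed arms under analytic concave distortions, and we give anytime versions of both algorithms for concave distortions.

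## 1 Introduction

A classical bandit ranks arms by their means. This is inadequate when the decision-maker also cares about dispersion or rare outcomes. Tatlı et al. [1, 2] replace the mean with a distorted expectation and show that the best policy may then have to play several arms in specific proportions. This paper asks how fast these proportions can be learned.

**Preference Metric.** A *distortion function* is a continuous map $h:[0,1]\to[0,1]$ with $h(0)=0$. The PM of a cumulative distribution function (CDF) $Q$ is

$$U_h(Q)\triangleq\int_{\mathbb R}\Big(h\big(1-Q(x)\big)-h(1)\mathbb 1\{x<0\}\Big)\,dx .$$

The choice $h(u)=u$ gives the mean, and $h(u)=u(1-u)$ gives the Gini deviation.

**Known Guarantees.** The main theorems of [1] concern sub-Gaussian arms and a PM that is $q$-Hölder in the Wasserstein distance. They place a grid of mesh $\varepsilon$ on the simplex. They assume that the gap between the two best grid points scales as $\varepsilon^\beta$, with $\beta$ known. Up to logarithms, the regret bounds of their explore-then-commit and optimistic algorithms are, respectively,

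$$T^{-q^2/(2\beta+q)}\qquad\text{and}\qquad T^{-q^2/(2\beta+2q)} .\tag{1}$$

Hölder continuity forces $\beta\ge q$, so these exponents are at most $q/3$ and $q/4$.

**Technical Challenge of Handling Every Instance.** Two obstacles appear once the gap assumption is dropped. To describe them, consider two arms, and let $V(\lambda)$ be the PM when arm 2 receives a share $\lambda$ of the pulls.

- *Ties.* Take $h(u)=u^2$, let arm 1 be the constant $1/4$, and let arm 2 be $\mathrm{Bern}(1/2)$. Then
$$V(\lambda)=\tfrac14\big(1-\tfrac\lambda2\big)^2+\tfrac34\big(\tfrac\lambda2\big)^2=\tfrac14-\tfrac14\lambda(1-\lambda).\tag{2}$$
Both arms are optimal and every proper mixture is worse. Pulls cannot be undone, so the learner must choose between the optima early.
- *Degenerate optima.* Suppose $V(\lambda)=V^\star-(\lambda-\lambda^\star)^4$. An estimation error $\epsilon\lambda$ moves the maximizer by order $\epsilon^{1/3}$, so maximizing an estimate of $V$ is unstable. However, $\lambda^\star$ is a simple root of $V'''$, and simple roots are stable. We need such an equation in any dimension, and we must find it from data.

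### 1.1 Literature Review

**PM-centric Bandits.** The closest work is [1]. Besides (1), it obtains $O((\log T/T)^q)$ when a single arm is known to be optimal and its gap is given. It also has an anytime algorithm for Bernoulli arms, whose bound does not fall below a preset accuracy. The conference version [2] obtains larger exponents for particular models, still in terms of $\beta$, from an additional continuity assumption at the optimum. Our work differs in three respects. *Assumptions:* we use no gap condition and allow heavy tails. *Algorithms:* we select one region of the simplex and do not fix a grid. *Regret guarantees:* our exponents exceed those in (1) and are matched by lower bounds. Lower bounds, heavy tails, and anytime algorithms beyond Bernoulli arms are all posed as open problems in [1].

**Concave Objectives.** Agrawal and Devanur [3] obtain $\widetilde O(T^{-1/2})$ for concave Lipschitz functions of a mean vector. Berthet and Perchet [4] obtain $O(\sqrt{K\log T/T})$ for smooth concave functions of the pull proportions of $K$ arms. They improve this to $O(\log^2T/T)$ under strong concavity with an interior optimum, and to $O(\log T/T)$ at a vertex optimum with strict gradient gaps. Carrasco and Cholaquidis [5] treat differentiable concave functionals of the mixture by mirror ascent. Cassel et al. [6] study criteria for which one arm is an adequate benchmark. Our fast rate needs neither concavity nor any condition on the optimum.

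**Techniques.** Our guarantees are *universal rates* in the sense of [9, 10]: one policy attains the rate on every instance, with constants that depend on the instance. We borrow the following ideas.

- Selecting the first unrejected hypothesis in a fixed list appears in [13, 14].
- Sampling an arm linearly often, once its optimal weight is bounded below, appears in [4, Section 4.3].
- Medians of batches are used for heavy-tailed bandits in [7]. Slightly super-logarithmic exploration is used in [8].
- Making a singular root regular by adjoining derivatives is known as *deflation* [15, 16]. Our Lemma 5 is a variant of Wilkie's desingularization argument [17].
- Our lower bounds use the infinite hypercube method of [11] and the change of measure of [12].

### 1.2 Contributions

*Hölder PMs.* In the setting of (1), with no gap assumption, we obtain regret $O(T^{-q/2})$ with a leading constant that does not depend on $K$ (Theorem 1). The rate is optimal (Theorem 3).

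*Analytic distortions.* Our main result, Theorem 2, gives regret close to $\log T/T$ on every light-tailed instance. It also quantifies the effect of heavy tails and of singularities of $h$ at $0$ and $1$. Theorem 4 shows that its smoothness condition is sharp, and Theorem 5 shows that each term of its bound is needed.

*Anytime algorithm.* For concave $h$, the same exponents hold when the horizon is unknown (Theorem 6).

Section 2 sets up the model, Section 3 gives the algorithms, and Section 4 states their guarantees and the lower bounds. Section 5 treats the anytime setting, and Section 6 specializes the results to standard risk measures. Proofs are in the appendices.

## 2 PM-centric Bandit Framework

**Bandit Model.** An instance $\nu=(F_1,\dots,F_K)$ consists of $K\ge2$ unknown CDFs supported on a closed set $\Omega\subseteq\mathbb R$. We write $S_i\triangleq1-F_i$. Each pull of arm $i$ returns an independent sample from $F_i$, and $\tau_T(i)$ counts its pulls in the first $T$ rounds. A policy knows $h$. It also knows $T$, unless it is called anytime.

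**Oracle Policy and Regret.** On the probability simplex $\Delta\subset\mathbb R^K$, define

$$V(\alpha)\triangleq U_h\Big(\sum_i\alpha(i)F_i\Big),\qquad G(\alpha)\triangleq\max_\Delta V-V(\alpha),\qquad\Gamma\triangleq\max_\Delta G .$$

As in [1], the regret is $\mathfrak R_\nu(T)\triangleq\mathbb E_\nu[G(\tau_T/T)]$. Asymptotic notation refers to $T\to\infty$ with the policy, $h$, and $\nu$ fixed. The *optimal exponent* of a class of instances is the supremum of all $a$ for which one policy has regret $O(T^{-a})$ on every instance in the class.

**Technical Assumptions.** With $X_i\sim F_i$, we measure tails by

$$\psi(x)\triangleq\max_i\mathbb P(|X_i|\ge|x|),\qquad J_a\triangleq\int_{\{\psi>0\}}\psi(x)^a\,dx\quad(a\ge0).$$

Note that $|S_i-S_j|\le\psi$ and $S_i(1-S_i)\le\psi$. The integral $J_a$ is finite for all $a\ge0$ if the arms are bounded, for all $a>0$ if they are sub-Gaussian, and for $a>1/p$ if they have finite $p$-th moments. The 1-sub-Gaussian tail bound used in [1] is $\psi(x)\le2e^{-x^2/2}$, which gives $J_{1/2}\le2\sqrt{2\pi}$.

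**Definition 1 (Hölder PM).** The PM is *$(\mathcal L,q)$-Hölder*, with $q\in(0,1]$, if $|U_h(Q)-U_h(Q')|\le\mathcal L\|Q-Q'\|_{\rm W}^q$ for all laws $Q,Q'$ on $\Omega$ with finite mean. Here $\|Q-Q'\|_{\rm W}=\int|Q-Q'|\,dx$.

This is the form of the condition that [1] verifies in its examples and applies to empirical CDFs. It holds with $q=1$ if $h$ is Lipschitz. By Jensen's inequality, it holds with exponent $q$ if $h$ is $q$-Hölder and $\Omega$ is bounded.

**Definition 2 (Smooth distortions).** A *weight* is a log-convex sequence $1=M_0\le M_1\le\cdots$. It is *quasi-analytic* if $\sum_{k\ge1}M_{k-1}/(kM_k)=\infty$. For $s\in(0,1]$, the class $\mathcal H(M,s)$ consists of the distortions that are smooth on $(0,1)$ and satisfy, for some $C$,

$$|h^{(k)}(u)|\le C^k\,k!\,M_k\,\min\{u,1-u\}^{s-k}\qquad(k\ge1,\ 0<u<1).\tag{3}$$

Every such $h$ is $s$-Hölder, and it is Lipschitz if $s=1$. The main case is the analytic weight $M\equiv1$, which is quasi-analytic. Cauchy's estimate on the disc of radius $\frac12\min\{u,1-u\}$ around $u$ verifies (3) with $M\equiv1$ for the following distortions:

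- polynomials and the dual power $1-(1-u)^a$, $a\ge1$, with $s=1$;
- the proportional hazard transform (PHT) $u^s$;
- Wang's right-tail deviation $\sqrt u-u$, with $s=1/2$;
- the inverted-$S$ function $u^s/(u^s+(1-u)^s)^{1/s}$, $s<1$, of Tversky and Kahneman [21].

The loss caused by a fraction $\epsilon$ of arbitrary pulls is at most

$$\omega(\epsilon)\triangleq\max_{\alpha,\alpha'\in\Delta}\big\{V(\alpha)-V\big((1-\epsilon)\alpha+\epsilon\alpha'\big)\big\}.$$

**Lemma 1 (Cost of stray pulls).** For an $(\mathcal L,q)$-Hölder PM, $\omega(\epsilon)\le\mathcal L(J_1\epsilon)^q$. For $h\in\mathcal H(M,s)$, $\omega(\epsilon)\le C_hJ_s\epsilon^s$. For concave $h$, $\omega(\epsilon)\le\Gamma\epsilon$.

*Proof.* The CDFs of the two mixtures differ pointwise by at most $\epsilon\psi$, which gives the first two claims. If $h$ is concave, then so is $V$, which gives the third. ∎

## 3 PM-centric Horizon-dependent Algorithm Design

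Both algorithms first spend slightly more than $\log T$ rounds choosing a small region that contains an exact optimum. Every mixture in that region uses the same arms with nearly the same weights. These arms can therefore be sampled linearly often before the final mixture is chosen.

**Cells.** For $c\in\Delta\cap\mathbb Q^K$ and rational $\eta\in(0,\frac1{2K}]$, the *cell* with center $c$ is

$$B\triangleq\{\alpha\in\Delta:\ |\alpha(i)-c(i)|\le\eta\,c(i)\ \text{ for all } i\}.$$

A cell is compact and convex. Its points have the same support as $c$ and satisfy $\alpha(i)\ge\frac34c(i)$. For each $\eta$, the cells cover $\Delta$, including its boundary.

We write $\widehat V$ for $V$ with empirical CDFs in place of the $F_i$. Ties are broken lexicographically.

### 3.1 Vote, Explore, and Commit (VEC)

The *candidates* of VEC are the cells, enumerated once in a fixed order. The *defect* of the $j$-th cell $B$, for a function $f$ on $\Delta$, is

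$$D_j(f)\triangleq\max_\Delta f-\max_Bf .$$

A candidate is *valid* if $D_j(V)=0$. The only tuning input is a nondecreasing integer sequence $m_T\to\infty$ with $K\le m_T\le K+\log T$.

> **Algorithm 1 (VEC).** Set $m=m_T$, $N=\lceil\log T\rceil$, $T_1=KmN$, and $n=T-T_1$. If $n<1$, play arbitrarily.
>
> 1. **Vote.** Collect $N$ batches, each with $m$ pulls of every arm. Each batch forms its own $\widehat V$. It votes for the least $j\le m$ with $D_j(\widehat V)\le1/\log m$, or for $j=1$ if there is none. Let $B$, with center $c$, be the cell of the candidate with the most votes.
> 2. **Explore.** Pull each arm $i$ another $\lfloor nc(i)/2\rfloor$ times.
> 3. **Choose the mixture.** Form $\widehat V$ from the samples of step 2, and let $\widehat\alpha$ maximize it over $B$. If a required sample is empty, set $\widehat\alpha=c$.
> 4. **Commit.** Pull each arm $i$ until it has $\lfloor n\widehat\alpha(i)\rfloor$ pulls since the vote. Spend any remaining rounds arbitrarily.

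Step 4 is feasible because $\widehat\alpha(i)\ge c(i)/2$.

### 3.2 Deflated VEC (D-VEC)

For smooth $h$, the vote selects an equation as well as a cell. Let $B$ have support $I=\{i_0,\dots,i_d\}$. We identify the relative interior of this face with an open subset of $\mathbb R^d$ through the coordinates $y=(\alpha(i_1),\dots,\alpha(i_d))$.

A *system* $P$ is a $d$-tuple of polynomials with rational coefficients. Their variables are $y$ and finitely many partial derivatives, of order at least one, of an unspecified function. Substituting a function $f$ gives a map $P[f]:B\to\mathbb R^d$. Examples are $P[f]=\nabla f$ and, for $d=1$, $P[f]=f'''$.

The candidates of D-VEC are the countably many pairs $(B,P)$, in a fixed order. The defect of the $j$-th pair is

$$D_j(f)\triangleq\min_{y\in B}\Big\{\max_\Delta f-f(y)+\|P[f](y)\|\Big\}+\Big(\max_{y\in B}\|\nabla P[f](y)-\mathrm{Id}\|-\tfrac12\Big)_+ .\tag{4}$$

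The norms are the Euclidean and operator norms, and the terms involving $P$ vanish when $d=0$. Thus a pair is valid when $B$ contains an optimal mixture that is a well-conditioned root of $P[V]$.

> **Algorithm 2 (D-VEC).** Run Algorithm 1 with these candidates and with the following step 3. From the samples of step 2, form five disjoint groups, each with $\lfloor nc(i)/10\rfloor$ samples of arm $i$. Let $\widehat V_1,\dots,\widehat V_5$ be their estimates, and choose
> $$\widehat\alpha\in\arg\min_{y\in B}\ \operatorname*{median}_{1\le b\le5}\ \|P[\widehat V_b](y)\| .$$
> If a required sample is empty, set $\widehat\alpha=c$.

**Lemma 2 (A valid pair exists).** If $M$ is quasi-analytic, $h\in\mathcal H(M,s)$, and $J_s<\infty$, then D-VEC has a valid candidate.

*Proof.* See Appendix C. ∎

**Discussion.** Neither algorithm uses a gap, a Hölder constant, or a tail parameter. Like the horizon-dependent algorithms of [1], they optimize possibly non-concave functions over the simplex. We do not claim that they run in polynomial time.

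## 4 Regret Analysis for Horizon-dependent Algorithms

The vote pulls every arm at least once, so $\tau_T(i)\ge n\widehat\alpha(i)$ for all $i$. Hence $\tau_T/T=(1-T_1/T)\widehat\alpha+(T_1/T)\alpha'$ for some $\alpha'\in\Delta$, and

$$\mathfrak R_\nu(T)\le\mathbb E[G(\widehat\alpha)]+\omega(T_1/T).\tag{5}$$

**Theorem 1 (VEC, Hölder PMs).** Let the PM be $(\mathcal L,q)$-Hölder, and let $J_{1-r}<\infty$ for some $r\in(0,\frac12]$. For all sufficiently large $T$, VEC satisfies

$$\mathfrak R_\nu(T)\le3\mathcal L\,\big(3J_{1-r}T^{-r}\big)^q .$$

In particular, every 1-sub-Gaussian instance eventually has $\mathfrak R_\nu(T)\le3\mathcal L\,(16/\sqrt T)^q$.

*Proof.* See Appendix A. ∎

The starting time has to depend on the instance, since the worst-case regret for the mean is of order $\sqrt{K/T}$ [20, Chapter 15].

**Theorem 2 (D-VEC, quasi-analytic distortions).** Let $h\in\mathcal H(M,s)$ with $M$ quasi-analytic. Let $J_{s-r}<\infty$ for some $0<r\le\min\{s,\frac12\}$. Then D-VEC satisfies

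$$\mathfrak R_\nu(T)=O\Big(T^{-2r}+\Big(\frac{m_T\log T}{T}\Big)^{\chi}\Big),\qquad\chi=\begin{cases}1&\text{if }h\text{ is concave},\\ s&\text{otherwise}.\end{cases}$$

In particular, if $s=1$, then $\mathfrak R_\nu(T)=O(m_T\log T/T)$ on every instance with a finite moment of some order above two.

*Proof.* See Appendix D. ∎

**Proof sketch.** With probability at least $1-T^{-2}$, the vote returns the first valid pair, which does not depend on $T$. On its cell, each derivative of $V$ is estimated at rate $T^{-r}$. The optimum is a well-conditioned root of $P[V]$, so it is located at the same rate. The gradient of $V$ along the face vanishes there, so the loss is the square of this error.

**Lower Bounds.** In the next three theorems, the hard instance does not change with $T$. Each instance has two arms, and duplicating an arm extends the results to any $K$. Throughout, $g$ is an arbitrary positive function with $g(T)\to0$.

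**Theorem 3 (The rate $T^{-q/2}$ is optimal).** Suppose that either

1. $h(u)=2^{-q}-|u-\frac12|^q$ with $q\in(0,1]$, or
2. $q=1$ and $h$ is concave and fails to be differentiable at some point of $(0,1)$.

Then every policy has an instance on $[0,1]$ with $\limsup_TT^{q/2}\,\mathfrak R_\nu(T)>0$.

*Proof.* See Appendix E.1. ∎

**Theorem 4 (Quasi-analyticity is necessary).** Let $M$ be a weight that is not quasi-analytic. For every $g$, there is an increasing concave $h\in\mathcal H(M,1)$ such that every policy has an instance on $[0,1]$ with

$$\limsup_T\frac{\mathfrak R_\nu(T)}{g(T)\,T^{-1/2}}=\infty .$$

*Proof.* See Appendix E.2. ∎

Theorems 1, 2, and 4 give a dichotomy for bounded arms. If $M$ is quasi-analytic, every distortion in $\mathcal H(M,1)$ admits regret $O(m_T\log T/T)$. Otherwise, the class contains an infinitely differentiable concave distortion whose optimal exponent is only $1/2$.

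Call a policy *polynomially consistent* if, for some $\epsilon>0$, its regret is $O(T^{-\epsilon})$ on every instance on $[0,1]$.

**Theorem 5 (Each term in Theorem 2 is needed).**

1. Let $h\in\mathcal H(M,s)$ be concave and nonlinear, with $u^{1-s}h'(u)\to c_0>0$ as $u\to0$. Let $0<r\le\min\{s,\frac12\}$. For every $g$, every policy has an instance with $J_{s-r}<\infty$ and $\limsup_T\mathfrak R_\nu(T)/(g(T)T^{-2r})=\infty$.
2. For $h(u)=u^2$ and the instance in (2), every polynomially consistent policy has $T\,\mathfrak R_\nu(T)/\log T\to\infty$.
3. Suppose $h(1)-h(u)\ge c_0(1-u)^s$ on $[0,1]$, with $c_0>0$. On the instance whose arms are the constants $1/2$ and $0$, every polynomially consistent policy has $\liminf_T(T/\log T)^s\,\mathfrak R_\nu(T)>0$.

*Proof.* See Appendix E.3. ∎

By part 2, no policy has regret $O(\log T/T)$ on all instances when $h(u)=u^2$. So $m_T$ may diverge as slowly as we wish, but it cannot be replaced by a constant.

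## 5 PM-centric Anytime Algorithm

When $h$ is concave, an average of good mixtures is good. The estimates can then be renewed in epochs, and each epoch can reuse the samples of the previous one.

> **Algorithm 3 (Anytime VEC or D-VEC).** In epoch $k=1,2,\dots$:
>
> 1. Run the vote for horizon $2^k$ on fresh samples.
> 2. Choose $\widehat\alpha_k$ as in step 3 of VEC or D-VEC, with $n=2^{k-1}$. Use the first $\lfloor nc(i)/2\rfloor$ samples of arm $i$ from the tracking step of epoch $k-1$. If there are too few, set $\widehat\alpha_k=c$.
> 3. **Track.** For $t=1,\dots,2^k$, pull an arm that maximizes $t\widehat\alpha_k(i)-N_{t-1}(i)$, where $N_t(i)$ counts the pulls of arm $i$ in the first $t$ rounds of this step.

Step 3 is the under-sampling rule also used in [1].

**Theorem 6 (Anytime regret).** Let $h$ be concave. Then Algorithm 3 satisfies

$$\mathfrak R_\nu(T)=O\Big(T^{-a}+\frac{m_{2T}\log^2T}{T}\Big).$$

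Here $a=rq$ for VEC under the assumptions of Theorem 1, and $a=2r$ for D-VEC under those of Theorem 2.

*Proof.* See Appendix F. ∎

## 6 Application to Risk-sensitive Bandits

**Regret Bounds for Important Cases.** The table assumes bounded arms. Its first and last rows also hold for sub-Gaussian arms.

| Preference metric | Exponent in (1), at most | Regret in this paper | Optimal exponent |
|---|---|---|---|
| Gini deviation, dual power, quadratic | $1/3$ | $m_T\log T/T$ | $1$ |
| Wang's right-tail deviation | $1/6$ | $m_T\log T/T$ | $1$ |
| PHT, $s\ge1/2$ | $s/3$ | $m_T\log T/T$ | $1$ |
| PHT, $s<1/2$ | $s/3$ | $T^{-2s}$ | $2s$ |
| Tversky–Kahneman | $s/3$ | $(m_T\log T/T)^s$ | $s$ |
| CVaR, mean–median deviation, inter-ES range | $1/3$ | $T^{-1/2}$ | $1/2$ |

The upper bounds come from Theorem 2, except in the last row, where the distortions are concave and piecewise linear and Theorem 1 applies. The lower bounds in the last three rows come from Theorem 5(1) with $r=s$, Theorem 5(3), and Theorem 3(2), respectively. Theorem 5(3) applies to the Tversky–Kahneman function because $h<1$ on $[0,1)$ and $1-h(1-\lambda)\sim\lambda^s/s$ as $\lambda\to0$.

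For the lower bound in the first three rows, take two Bernoulli arms with distinct means in an interval where $h'$ is bounded below by a positive constant. Under one of the two labelings, for infinitely many $T$, the first pull goes to the worse arm with probability at least $1/2$. This costs $\Omega(1/T)$.

**Heavy Tails.** Let $h$ be analytic in the sense of (3) and satisfy the assumptions of Theorem 5(1). This covers the nonlinear distortions in the first four rows. For arms with finite $p$-th moments, $p>1/s$, the optimal exponent is

$$\min\{1,\ 2(s-1/p)\}.$$

Theorem 2 gives the upper bound, and D-VEC does not need to know $p$. The exponent is at most one by the previous paragraph. If $s-1/p\le1/2$, apply Theorem 5(1) with $r=s-1/p$. Its instance has finite $p$-th moments, because $x\psi(x)^{1/p}\le J_{1/p}$ implies $\int_0^\infty x^{p-1}\psi(x)\,dx\le J_{1/p}^p$.

## 7 Concluding Remarks

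The optimal regret exponent of a PM-centric bandit is governed by the regularity of the distortion and the tails of the arms. Ties and degenerate optima do not lower it when the distortion is quasi-analytic.

Three questions remain. First, our starting times, and the constant in Theorem 2, depend on the first valid candidate and on the defects of its predecessors. They can be very large, and we give no explicit bound on them. Second, it would be useful to attain these rates in polynomial time for natural families of distortions. Third, we have not shown that Theorem 1 is tight for $r<1/2$.

## References

[1] M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam, and A. Tajer, "Preference-centric bandits: Optimality of mixtures and regret-efficient algorithms," arXiv:2504.20877, 2025.

[2] M. Tatlı, A. Mukherjee, Prashanth L.A., K. Shanmugam, and A. Tajer, "Risk-sensitive bandits: Arm mixture optimality and regret-efficient algorithms," *Proc. AISTATS*, 2025.

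[3] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," *Proc. ACM EC*, 2014.

[4] Q. Berthet and V. Perchet, "Fast rates for bandit optimization with upper-confidence Frank-Wolfe," *Proc. NeurIPS*, 2017; arXiv:1702.06917.

[5] M. Carrasco and A. Cholaquidis, "Concave statistical utility maximization bandits via influence-function gradients," arXiv:2604.22140, 2026.

[6] A. Cassel, S. Mannor, and A. Zeevi, "A general approach to multi-armed bandits under risk criteria," *Proc. COLT*, 2018.

[7] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] K. Ashutosh, J. Nair, A. Kagrecha, and K. Jagannathan, "Bandit algorithms: Letting go of logarithmic regret for statistical robustness," *Proc. AISTATS*, 2021.

[9] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, "A theory of universal learning," *Proc. STOC*, 2021.

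[10] S. Hanneke and S. Moran, "A theory of universal agnostic learning," arXiv:2601.20961, 2026.

[11] A. Antos and G. Lugosi, "Strong minimax lower bounds for learning," *Machine Learning*, vol. 30, 1998.

[12] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[13] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, 1994.

[14] R. Degenne and W. M. Koolen, "Pure exploration with multiple correct answers," *Proc. NeurIPS*, 2019.

[15] A. Leykin, J. Verschelde, and A. Zhao, "Newton's method with deflation for isolated singularities of polynomial systems," *Theoret. Comput. Sci.*, vol. 359, 2006.

[16] J. D. Hauenstein and C. W. Wampler, "Isosingular sets and deflation," *Found. Comput. Math.*, vol. 13, 2013.

[17] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

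[18] E. Bierstone and P. D. Milman, "Resolution of singularities in Denjoy–Carleman classes," *Selecta Math.*, vol. 10, 2004.

[19] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[20] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[21] A. Tversky and D. Kahneman, "Advances in prospect theory: Cumulative representation of uncertainty," *J. Risk Uncertain.*, vol. 5, 1992.

## Organization of the Appendix

Appendix A analyzes the vote and proves Theorem 1. Appendices B–D prove Theorem 2, Appendix E proves the lower bounds, and Appendix F proves Theorem 6. Constants denoted by $C$ may change from line to line and never depend on sample sizes.

We use the following bound several times. Let $\widehat S$ be the average of at least $t$ independent $\mathrm{Bern}(S)$ variables, with $S(1-S)\le v$. The triangle inequality and the variance bound give, for $r\in(0,\frac12]$,

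$$\mathbb E|\widehat S-S|\le\min\big\{2v,\sqrt{v/t}\big\}\le2v^{1-r}t^{-r}.\tag{6}$$

## A The Vote and Proof of Theorem 1

**Lemma 3.** Suppose a valid candidate exists, and let $j^\star$ be the first one. Suppose also that, for each $j$, the estimate $\widehat V$ from $m$ samples per arm satisfies $(\log m)\,|D_j(\widehat V)-D_j(V)|\to0$ in probability as $m\to\infty$. Then, for all large $T$, the vote returns $j^\star$ with probability at least $1-T^{-2}$.

*Proof.* For large $m$, we have $m\ge j^\star$ and $D_j(V)>2/\log m$ for all $j<j^\star$. A batch then votes for $j^\star$ whenever its first $j^\star$ defects are accurate to within $1/\log m$. So it votes otherwise with probability $p_m\to0$.

If $j^\star$ loses, at least $N/2$ of the independent batches voted otherwise. This has probability at most $2^Np_m^{N/2}$, which is at most $e^{-2N}\le T^{-2}$ once $2\sqrt{p_m}\le e^{-2}$. ∎

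**Proof of Theorem 1.** The function $V$ is continuous and the cells cover $\Delta$, so a valid cell exists. Moreover,

$$|D_j(\widehat V)-D_j(V)|\le2\sup_\Delta|\widehat V-V|\le2\mathcal L\Big(\sum_i\int|\widehat S_i-S_i|\,dx\Big)^q .$$

By (6) and Jensen's inequality, the right side has expectation $O(m^{-rq})$. Hence Lemma 3 applies.

Condition on the vote returning $j^\star$, with cell $B$, center $c$, and support $I$. For large $T$, step 2 gives at least $c(i)T/4$ fresh samples of each arm $i\in I$. Put $Z_i=\widehat S_i(x)-S_i(x)$ and $w=\min\{\psi(x),\sqrt{\psi(x)/T}\}$. The $Z_i$ are independent and centered, with $\mathbb E|Z_i|\le2\psi(x)$ and $\mathbb EZ_i^2\le4\psi(x)/(c(i)T)$. Therefore

$$\mathbb E\sup_{\alpha\in B}\Big|\sum_{i\in I}\alpha(i)Z_i\Big|\le\mathbb E\Big|\sum_{i\in I}c(i)Z_i\Big|+\frac1{2K}\sum_{i\in I}c(i)\,\mathbb E|Z_i|\le2w+w\le3\psi(x)^{1-r}T^{-r}.$$

Since $B$ contains an optimum, $G(\widehat\alpha)\le2\sup_B|\widehat V-V|$. Integrating over $x$ and using Jensen's inequality, the conditional expectation of $G(\widehat\alpha)$ is at most $2\mathcal L(3J_{1-r}T^{-r})^q$. By (5) and Lemma 1,

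$$\mathfrak R_\nu(T)\le2\mathcal L(3J_{1-r}T^{-r})^q+\Gamma T^{-2}+\mathcal L(J_1T_1/T)^q .$$

The last two terms are $o(T^{-rq})$, and both vanish if $\mathcal LJ_{1-r}=0$. This proves the first claim. For the second, take $r=1/2$ and use $6\sqrt{2\pi}<16$. ∎

## B Regularity and Estimation of $V$

**Lemma 4.** Let $h\in\mathcal H(M,s)$ and $J_s<\infty$. Let $B$ be a compact subset of the relative interior of the face with support $I$. Let $\kappa$ be a multi-index of order $k\ge1$.

1. $V$ is continuous on $\Delta$ and smooth on the relative interior of each face. Moreover, $\sup_B|\partial^\kappa V|\le C_B^k\,k!\,M_k$, with $C_B$ independent of $\kappa$.

Suppose also that $J_{s-r}<\infty$, with $0<r\le\min\{s,\frac12\}$.

2. With at least $t$ samples of each arm in $I$, $\ \mathbb E\sup_B|\partial^\kappa\widehat V-\partial^\kappa V|=O(t^{-r})$.
3. With at least $t$ samples of every arm, $\ \mathbb E\sup_\Delta|\widehat V-V|=O(t^{-sr})$.

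*Proof.* (1) The integrand defining $V$ is bounded by $C\psi^s$, so $V$ is finite and continuous.

For $z\in[0,1]^I$, let $v(z)$ be the sup-norm distance from $z$ to $\{\mathbf 0,\mathbf 1\}$. Let $\eta_0>0$ be a lower bound on $\alpha(i)$ for $\alpha\in B$ and $i\in I$. Then

$$\min\{\alpha\cdot z,\ 1-\alpha\cdot z\}\ge\eta_0v(z),\qquad|z_i-z_j|\le v(z).$$

The derivative of $h(\alpha\cdot z)$ in the coordinates $y$ is

$$\Phi(\alpha,z)\triangleq\partial_y^\kappa h(\alpha\cdot z)=h^{(k)}(\alpha\cdot z)\prod_{l=1}^d(z_{i_l}-z_{i_0})^{\kappa_l}$$

when $v(z)>0$, and it is zero when $v(z)=0$. By (3), for $\alpha\in B$ and $v(z)>0$,

$$|\Phi|\le(C/\eta_0)^kk!\,M_k\,v(z)^s,\qquad\|\nabla_z\Phi\|_1\le C_\kappa v(z)^{s-1}.\tag{7}$$

The vector $S(x)=(S_i(x))_{i\in I}$ satisfies $v(S(x))\le\psi(x)$. Dominated convergence gives $\partial^\kappa V=\int\Phi(\alpha,S(x))\,dx$, and the bound follows. The same argument applies to $\widehat V$, since empirical laws have bounded support.

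(2) Let $v=v(z)>0$ and $\delta=\|z'-z\|_\infty$. We claim that

$$\sup_{\alpha\in B}|\Phi(\alpha,z')-\Phi(\alpha,z)|\le Cv^{s-1}\delta .$$

If $\delta\le v/2$, then $v(\cdot)\ge v/2$ on the segment from $z$ to $z'$, and the gradient bound in (7) gives the claim. If $\delta>v/2$, then $v(z),v(z')\le3\delta$. The first bound in (7) then gives $C\delta^s\le C(v/2)^{s-1}\delta$.

Apply the claim with $z=S(x)$ and $z'=\widehat S(x)$. Since $S_i(1-S_i)\le v$, the bound (6) gives $\mathbb E\delta\le2Kv^{1-r}t^{-r}$. If $v=0$, then $z'=z$ almost surely. In both cases the expected error at $x$ is at most $C\psi(x)^{s-r}t^{-r}\mathbb 1\{\psi(x)>0\}$. Integrating gives $CJ_{s-r}t^{-r}$.

(3) Since $h$ is $s$-Hölder, $\sup_\Delta|\widehat V-V|\le C\int\max_i|\widehat S_i-S_i|^s\,dx$. By (6) and Jensen's inequality, its expectation is at most $CJ_{s-sr}t^{-sr}$. Finally, $J_{s-sr}\le J_{s-r}$. ∎

## C Proof of Lemma 2

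Fix a quasi-analytic weight $M$. Let $\mathcal C$ be the class of smooth functions $f$ on open subsets of Euclidean spaces with the following property: for some $j\ge0$, on each compact set, $|\partial^\kappa f|\le C^{|\kappa|+1}|\kappa|!\,M_{|\kappa|+j}$ for all $\kappa$. We use three facts from [18, Sections 3–4, in particular Theorems 4.7 and 4.10].

- $\mathcal C$ contains the polynomials and is closed under sums, products, derivatives, and composition.
- The implicit function theorem holds within $\mathcal C$.
- A function in $\mathcal C$ whose Taylor series vanishes at a point is zero near that point.

For $M\equiv1$, these are the familiar properties of real-analytic functions.

**Lemma 5 (Deflation).** Let $f\in\mathcal C$ be defined on an open set $O\subseteq\mathbb R^d$, $d\ge1$, and attain its supremum there. Then there are a maximizer $a$ and a system $P$ with $P[f](a)=0$ and $\det\nabla P[f](a)\ne0$.

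*Proof.* Let $\mathcal A$ be the ring generated over $\mathbb Q$ by the coordinates and the partial derivatives of $f$ of order at least one. It is contained in $\mathcal C$ and closed under differentiation. For a maximizer $a$, define

$$\mathcal I_a=\{p\in\mathcal A:p(a)=0\},\qquad\ell(a)=\dim\operatorname{span}\{\nabla p(a):p\in\mathcal I_a\}.$$

Choose a maximizer $a$ with the largest $\ell=\ell(a)$. It suffices to show that $\ell=d$, so suppose $\ell<d$.

*Step 1: a curve through $a$.* Choose $p_1,\dots,p_\ell\in\mathcal I_a$ with independent gradients at $a$. Relabel the coordinates so that $W=\det(\partial_jp_i)_{i,j\le\ell}$ is nonzero at $a$, with $W=1$ if $\ell=0$. The implicit function theorem gives a curve $\gamma$ of class $\mathcal C$ with $\gamma(0)=a$ and

$$p_i(\gamma(t))=0\ \ (i\le\ell),\qquad\gamma_{\ell+1}(t)=a_{\ell+1}+t,\qquad\gamma_j(t)=a_j\ \ (j>\ell+1).$$

*Step 2: every element of $\mathcal I_a$ is flat along $\gamma$.* For $p\in\mathcal A$, let $\mathcal Dp\in\mathcal A$ be the Jacobian determinant of $(p_1,\dots,p_\ell,p)$ with respect to $(y_1,\dots,y_{\ell+1})$. Along $\gamma$, this Jacobian matrix maps $(\gamma_1',\dots,\gamma_\ell',1)$ to $(0,\dots,0,(p\circ\gamma)')$. Cramer's rule gives

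$$(p\circ\gamma)'=(\mathcal Dp/W)\circ\gamma .\tag{8}$$

If $p\in\mathcal I_a$, then $\nabla p(a)$ lies in the span of the $\nabla p_i(a)$, and so $\mathcal Dp\in\mathcal I_a$.

Every $p\in\mathcal I_a$ satisfies $p(\gamma(t))=O(|t|)$. If all of them satisfy $p(\gamma(t))=O(|t|^k)$, then integrating (8) shows that all of them satisfy $p(\gamma(t))=O(|t|^{k+1})$. Hence each $p\circ\gamma$ has zero Taylor series at $0$, and it vanishes near $0$.

*Step 3: contradiction.* Since $a$ is an interior maximizer, $\partial_1f,\dots,\partial_df\in\mathcal I_a$. By step 2, $f\circ\gamma$ is constant near $0$, so $\gamma(t)$ is a maximizer for all small $t$. Choose such a $t$ with $a_{\ell+1}+t$ rational and $W(\gamma(t))\ne0$. The functions $p_1,\dots,p_\ell$ and $y_{\ell+1}-(a_{\ell+1}+t)$ belong to $\mathcal I_{\gamma(t)}$ and have independent gradients at $\gamma(t)$. This contradicts the maximality of $\ell$. ∎

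**Proof of Lemma 2.** If a vertex is optimal, its one-point cell with the empty system is valid. Otherwise, take a face whose relative interior contains an optimum. By Lemma 4(1), $V$ is of class $\mathcal C$ there, so Lemma 5 provides $a$ and $P$.

Multiply $P$ by a rational matrix close to $(\nabla P[V](a))^{-1}$, so that $\|\nabla P[V](a)-\mathrm{Id}\|<\frac12$. By continuity, this inequality holds on every cell that contains $a$ and has small enough $\eta$. For such a cell, both terms of (4) vanish. ∎

## D Proof of Theorem 2

For a pair $(B,P)$, let $k\ge1$ exceed the order of every derivative appearing in $P$, and put

$$\xi(\widehat V)=\max_{1\le|\kappa|\le k}\ \sup_B|\partial^\kappa\widehat V-\partial^\kappa V|,$$

with $\xi=0$ if $d=0$. Polynomials are Lipschitz on bounded sets. So there is a constant $L$ such that, whenever $\xi(\widehat V)\le1$,

$$\sup_B\|P[\widehat V]-P[V]\|+\sup_B\|\nabla P[\widehat V]-\nabla P[V]\|\le L\,\xi(\widehat V).\tag{9}$$

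In that case $|D_j(\widehat V)-D_j(V)|\le2\sup_\Delta|\widehat V-V|+L\xi(\widehat V)$. By Lemma 2, Lemma 4, and Markov's inequality, the hypotheses of Lemma 3 hold.

Condition on the vote returning the first valid pair $(B,P)$. If $d=0$, then $G(\widehat\alpha)=0$. Otherwise, validity gives an optimum $a\in B$ with $P[V](a)=0$, and it gives $\|\nabla P[V]-\mathrm{Id}\|\le\frac12$ on the convex set $B$. Also, $\nabla V(a)=0$, because $a$ lies in the relative interior of its face. Hence

$$\|P[V](y)\|\ge\tfrac12\|y-a\|\quad\text{and}\quad G(y)\le C\|y-a\|^2\qquad(y\in B).\tag{10}$$

Let $\bar\xi$ be the median of $\xi(\widehat V_1),\dots,\xi(\widehat V_5)$, and suppose first that $\bar\xi\le1$. Three groups then satisfy (9) with right side at most $L\bar\xi$. The median of five numbers lies between the smallest and the largest of any three of them. So the objective minimized by D-VEC is within $L\bar\xi$ of $\|P[V](y)\|$, uniformly on $B$. Comparing $\widehat\alpha$ with $a$ gives $\|P[V](\widehat\alpha)\|\le2L\bar\xi$, and (10) gives $G(\widehat\alpha)\le C\bar\xi^2$. If instead $\bar\xi>1$, then $G(\widehat\alpha)\le\Gamma\bar\xi^2$.

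Each group has order $T$ samples of each arm in the support. By Lemma 4(2), $\mathbb E\,\xi(\widehat V_b)\le u$ with $u=CT^{-r}$. The groups are independent, so $\mathbb P(\bar\xi>t)\le10(u/t)^3$. Therefore

$$\mathbb E\bar\xi^2\le u^2+\int_u^\infty20u^3t^{-2}\,dt=21u^2 .$$

A failed vote contributes at most $\Gamma T^{-2}$, so $\mathbb E[G(\widehat\alpha)]=O(T^{-2r})$. The theorem follows from (5) and Lemma 1. ∎

## E Lower Bounds

In this appendix, $\lambda$ is the share of arm 2. We bound divergences by $\mathrm{KL}(p\|p')\le\sum_x(p_x-p'_x)^2/p'_x$. We call $\sigma,\sigma'\in\{0,1\}^{\mathbb N}$ *$k$-neighbors* if $\sigma_k=0$, $\sigma'_k=1$, and they agree elsewhere.

**Lemma 6.** Let $\nu_\sigma$ be two-arm instances on a common countable set, depending measurably on $\sigma$, with gap functions $G_\sigma$. Let $T_k\to\infty$ be integers and let $\rho_k>0$. Suppose that, for all $k$ and all $k$-neighbors,

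$$\max_{i=1,2}\mathrm{KL}(F_{\sigma,i}\|F_{\sigma',i})\le\frac{A}{T_k},\qquad\max\{G_\sigma(\lambda),G_{\sigma'}(\lambda)\}\ge\rho_k\quad\text{for all }\lambda .$$

Then every policy has a $\sigma$ with $\limsup_k\mathfrak R_{\nu_\sigma}(T_k)/\rho_k\ge e^{-A}/4$.

*Proof.* Let $p_k(\sigma)$ be the probability that the final gap is at least $\rho_k$ under $\nu_\sigma$ with horizon $T_k$. For $k$-neighbors, the laws of the histories have divergence at most $A$ [20, Lemma 15.1]. The Bretagnolle–Huber inequality $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ [20, Theorem 14.2] gives $p_k(\sigma)+p_k(\sigma')\ge e^{-A}/2$.

Now draw $\sigma$ with independent fair bits. Then $\mathbb E\,p_k(\sigma)\ge e^{-A}/4$ for every $k$, and the reverse Fatou lemma gives $\mathbb E\limsup_kp_k(\sigma)\ge e^{-A}/4$. Finally, $\mathfrak R_{\nu_\sigma}(T_k)\ge\rho_kp_k(\sigma)$. ∎

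### E.1 Proof of Theorem 3

Put $\delta_k=2^{-k-2}$, $T_k=4^k$, and $\theta=\theta_\sigma=\frac12+\sum_{k\ge1}\sigma_k\delta_k\in[\frac12,\frac34]$.

**Case 1.** Let arm 1 be the constant $0$ and arm 2 be $\mathrm{Bern}(\theta)$. Then $V(\lambda)=h(\lambda\theta)$ and $G_\sigma(\lambda)=|\lambda\theta-\frac12|^q$. The divergence between $k$-neighbors is at most $8\delta_k^2\le1/T_k$.

Suppose both $\lambda\theta_\sigma$ and $\lambda\theta_{\sigma'}$ were at distance less than $\delta_k/4$ from $\frac12$. Subtracting gives $\lambda<\frac12$. Then $\lambda\theta_\sigma<\frac38$, a contradiction. So Lemma 6 applies with $\rho_k=(\delta_k/4)^q=16^{-q}T_k^{-q/2}$.

**Case 2.** At a kink $u_0$, write the left and right derivatives of $h$ as $\mu+\zeta$ and $\mu-\zeta$, with $\zeta>0$. Since $h$ is not constant, it has a nonzero derivative at some $u_1\in(0,1)\setminus\{u_0\}$. Put $b=-\mu/h'(u_1)$.

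A law on $\{0,\frac12,1\}$ is specified by the two levels $\mathbb P(X>0)$ and $\mathbb P(X>\frac12)$, and its PM is the average of $h$ at these levels. Choose the arms so that the mixture $\lambda$ has levels

$$u_0+\epsilon(\lambda-\theta)\qquad\text{and}\qquad u_1+\epsilon b\lambda,$$

in the appropriate order. For small fixed $\epsilon>0$, all three masses are bounded away from zero. So $k$-neighbors have divergence $O(\delta_k^2)=O(1/T_k)$.

The one-sided derivatives of a concave function are continuous at a point of differentiability. Hence $b\,h'(u_1+\epsilon b\lambda)$ is within $\zeta/2$ of $-\mu$ for small $\epsilon$. It follows that, almost everywhere, $V'\ge\epsilon\zeta/4$ for $\lambda<\theta$ and $V'\le-\epsilon\zeta/4$ for $\lambda>\theta$. Thus $G_\sigma(\lambda)\ge\epsilon\zeta|\lambda-\theta|/4$, and Lemma 6 applies with $\rho_k=\epsilon\zeta\delta_k/8$. ∎

### E.2 Proof of Theorem 4

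**Bump functions.** By [19, Theorem 1.3.5], for every summable sequence $a_0\ge a_1\ge\cdots>0$, there is a smooth probability density supported in $[0,\sum_ja_j]$ whose $j$-th derivative is bounded by $2^j/(a_0\cdots a_j)$.

The numbers $\mu_j=M_{j-1}/(jM_j)$ are decreasing and summable, and $\mu_1\cdots\mu_j=1/(j!M_j)$. Take $a_0=\delta$ and $a_j=\min\{\delta,\mu_j\}$. Then $\sum_ja_j\to0$ as $\delta\to0$, and $a_j=\mu_j$ for all but finitely many $j$. So for each $k$ there are a density $f_k$ supported in $[0,3^{-k}]$ and a constant $C_k$ with

$$|f_k^{(j)}|\le C_k2^jj!\,M_j\qquad(j\ge0).$$

Let $H_k$ be its CDF, and put $c_k=\int\min\{H_k,1-H_k\}>0$.

**The distortion.** Choose integers $T_k$ growing so fast that $\epsilon_k=T_k^{-1/2}$ satisfies

$$\epsilon_1\le\tfrac14,\qquad\epsilon_{k+1}\le\tfrac14\epsilon_k,\qquad C_k\epsilon_k\le4^{-k},\qquad g(T_k)\le c_k/k .$$

Let $E_k$ be the set of left endpoints of the $2^{k-1}$ intervals removed at step $k$ of the middle-thirds Cantor construction. Define

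$$\phi(t)=\sum_{k\ge1}\epsilon_k\sum_{x\in E_k}H_k(t-x),\qquad h(u)=\int_0^u\big(1-\phi(4t)\big)\,dt .$$

The function $\phi$ is nondecreasing, vanishes at $0$, and equals $\phi(1)\le\frac12$ on $[1,\infty)$. Its series converges uniformly with all derivatives, and $|\phi^{(j+1)}|\le2^jj!M_j$. Hence $h$ is increasing, concave, and in $\mathcal H(M,1)$. On $[\frac14,1]$ it has the constant slope $b=1-\phi(1)\ge\frac12$.

**The instances.** Put $\lambda_\sigma=\sum_k2\sigma_k3^{-k}$, $\theta_\sigma=\phi(\lambda_\sigma)$, and $w_\sigma=(1-\theta_\sigma)/(4b)\in[\frac14,\frac12]$. Arm 1 is the constant $\frac12$. Arm 2 puts masses $w_\sigma$, $\frac34-w_\sigma$, and $\frac14$ on $0$, $\frac12$, and $1$. Then

$$V_\sigma(\lambda)=\tfrac12h(1-\lambda w_\sigma)+\tfrac12h(\lambda/4),\qquad V_\sigma'(\lambda)=\tfrac18\big(\theta_\sigma-\phi(\lambda)\big).$$

So $V_\sigma$ is concave and is maximized at $\lambda_\sigma$.

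For $k$-neighbors, $\lambda_\sigma$ and $\lambda_{\sigma'}$ lie in the same interval remaining after step $k-1$. They lie on opposite sides of its middle third $(x,x+3^{-k})$. Hence

$$0\le\theta_{\sigma'}-\theta_\sigma\le\sum_{l\ge k}2^{l-k}\epsilon_l\le2\epsilon_k .$$

This gives $|w_\sigma-w_{\sigma'}|\le\epsilon_k$, so the divergence is at most $8/T_k$.

The sum $G_\sigma+G_{\sigma'}$ attains its minimum on $[\lambda_\sigma,\lambda_{\sigma'}]$. On this interval, $\phi(t)-\theta_\sigma\ge\epsilon_kH_k(t-x)$ and $\theta_{\sigma'}-\phi(t)\ge\epsilon_k(1-H_k(t-x))$. So, for $\lambda$ in it,

$$G_\sigma(\lambda)+G_{\sigma'}(\lambda)=\frac18\int_{\lambda_\sigma}^\lambda(\phi-\theta_\sigma)+\frac18\int_\lambda^{\lambda_{\sigma'}}(\theta_{\sigma'}-\phi)\ge\frac{c_k\epsilon_k}8 .$$

Lemma 6 applies with $\rho_k=c_k\epsilon_k/16\ge k\,g(T_k)T_k^{-1/2}/16$. ∎

### E.3 Proof of Theorem 5

**Part 1.** Choose $0<v_1<v_0<1$ with $h''(v_0)<0$ and $h'(v_1)>0$, and put $b=h'(v_0)/h'(v_1)$. Fix $\epsilon>0$ so small that the levels

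$$L_0(\lambda)=v_0+\epsilon(\lambda-\tfrac12),\qquad L_1(\lambda)=v_1-\epsilon b(\lambda-\tfrac12)$$

satisfy $1>L_0>L_1>0$ on $[0,1]$. The function $V_0=h(L_0)+h(L_1)$ is concave, with $V_0'(\frac12)=0$ and $V_0''(\frac12)<0$. Hence $V_0'(\frac14)>0>V_0'(\frac34)$.

Choose integers $T_k$ with $T_{k+1}\ge4T_k$ and $g(T_k)\le8^{-k}$, and put $u_k=1/T_k$. We will take $u_1$ small, and in particular $4u_1\le\min L_1$. Starting at $x=2$, lay out consecutive intervals, closed on the left, of lengths $\ell_k=2^{-k}u_k^{r-s}$. Define the arms so that the survival function of the mixture $\lambda$ equals

- $L_0(\lambda)$ on $[0,1)$ and $L_1(\lambda)$ on $[1,2)$;
- $\lambda(1+\sigma_k)u_k$ on the $k$-th interval;
- one for $x<0$, and zero beyond all the intervals.

Then $J_{s-r}\le2\big(2+\sum_k\ell_k(2u_k)^{s-r}\big)\le8$, and

$$V_\sigma(\lambda)=V_0(\lambda)+\sum_k\ell_k\,h\big(\lambda(1+\sigma_k)u_k\big).$$

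For $k$-neighbors, arm 1 is unchanged. Arm 2 changes by $u_k$ at two atoms, each of mass at least $u_k$ under $\sigma'$. So the divergence is at most $2/T_k$.

By (3), the first two derivatives of the series are at most $C\sum_k\ell_ku_k^s\le Cu_1^r$ in absolute value on $[\frac18,\frac78]$. So there is a constant $\Lambda$ such that, for small $u_1$ and all $\sigma$,

$$V_\sigma'(\tfrac14)>0>V_\sigma'(\tfrac34),\qquad|V_\sigma''|\le\Lambda\ \text{ on }[\tfrac18,\tfrac78].$$

As $u\to0$, we have $2h'(2u)-h'(u)\sim c_0(2^s-1)u^{s-1}$. So there is $c_1>0$ such that, for small $u_1$, all $k$-neighbors, and all $\lambda\in[\frac14,\frac34]$,

$$V_{\sigma'}'(\lambda)-V_\sigma'(\lambda)=\ell_ku_k\big(2h'(2\lambda u_k)-h'(\lambda u_k)\big)\ge2\zeta_k,\qquad\zeta_k\triangleq c_12^{-k}u_k^r\le\Lambda/8 .$$

At such a $\lambda$, one of the two functions has slope at least $\zeta_k$ in absolute value. Moving a distance $\zeta_k/\Lambda$ uphill increases that function by at least $\rho_k\triangleq\zeta_k^2/(2\Lambda)$, so its gap is at least $\rho_k$. For $\lambda$ outside $[\frac14,\frac34]$, concavity makes both gaps at least as large as at the nearer endpoint. Thus Lemma 6 applies, and $\rho_k/(g(T_k)T_k^{-2r})\ge c_1^22^k/(2\Lambda)\to\infty$.

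**A change of measure for parts 2 and 3.** Let the policy have regret $O(T^{-\epsilon})$ on every instance on $[0,1]$. Fix an arm $i$ of $\nu$ and $\delta\in(0,1)$. Obtain $\nu'$ by replacing each reward of arm $i$ with $1$, independently with probability $\delta$. Suppose that playing only the other arm is suboptimal under $\nu'$. We claim that

$$\mathbb P_\nu\big(\tau_T(i)\le t_T\big)\to0,\qquad\text{where }\ t_T=\frac{\epsilon\log T}{2\log(1/(1-\delta))}.\tag{11}$$

Call this event $E$. On $E$, the share of arm $i$ tends to zero, so by continuity the gap under $\nu'$ is eventually bounded away from zero. Hence $\mathbb P_{\nu'}(E)=O(T^{-\epsilon})$. The new law of arm $i$ dominates $1-\delta$ times the old one, so

$$\mathbb P_{\nu'}(E)\ge(1-\delta)^{t_T}\,\mathbb P_\nu(E)=T^{-\epsilon/2}\,\mathbb P_\nu(E).$$

This proves (11).

**Part 2.** The two arms in (2) are tied, and the replacement strictly increases the PM of the modified arm. So (11) holds for both arms and every $\delta$. Since $G(\lambda)=\lambda(1-\lambda)/4\ge\min\{\lambda,1-\lambda\}/8$,

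$$\liminf_T\frac{T\,\mathfrak R_\nu(T)}{\log T}\ge\frac{\epsilon}{16\log(1/(1-\delta))}.$$

Now let $\delta\to0$.

**Part 3.** Here $G(\lambda)=\frac12\big(h(1)-h(1-\lambda)\big)\ge c_0\lambda^s/2$. Choose $\delta<1$ with $h(\delta)>h(1)/2$. The modified arm 2 is then better than arm 1, so (11) holds for $i=2$. Hence $\mathfrak R_\nu(T)\ge(1-o(1))\,c_0(t_T/T)^s/2$. ∎

## F Proof of Theorem 6

**Tracking.** The quantities $t\widehat\alpha_k(i)-N_{t-1}(i)$ sum to one, so the selected arm has a positive one. By induction, $N_t(i)\le t\widehat\alpha_k(i)+1$ for all $i$. Summing over the other arms gives

$$N_t(i)\ge t\widehat\alpha_k(i)-K .\tag{12}$$

**Estimation.** By Lemma 3, the votes of epochs $k-1$ and $k$ both return $j^\star$ with probability $1-O(4^{-k})$. In that case, with $n=2^{k-1}$, (12) shows that epoch $k-1$ supplies at least $\frac34nc(i)-K$ samples of arm $i$. For large $k$, this is at least $nc(i)/2$ for every arm in the support.

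The tracking schedule is determined by $\widehat\alpha_{k-1}$. So, given the earlier history, these samples are independent draws from the arms, and they are independent of the vote in epoch $k$. The estimates of Appendices A and D therefore apply with $n$ in place of $T$. They give $\mathbb E[G(\widehat\alpha_k)]=O(2^{-ak})$.

**Summation.** The vote of epoch $k$ uses at most $Km_{2^k}k$ pulls, and it pulls each arm at least $K$ times. By (12), at any moment, the vector of pulls made in that epoch can be written as $t\widehat\alpha_k+z$, with $0\le t\le2^k$, $z\ge0$, and $\|z\|_1\le Km_{2^k}k$. At most $1+\log_2T$ epochs have begun by time $T$. Since $G$ is convex and $0\le G\le\Gamma$,

$$T\,G(\tau_T/T)\le\sum_{k\le1+\log_2T}\Big(2^kG(\widehat\alpha_k)+\Gamma Km_{2^k}k\Big).$$

In expectation, the first terms sum to $O(T^{1-a})$ if $a<1$ and to $O(\log T)$ if $a=1$. The second terms sum to $O(m_{2T}\log^2T)$. Dividing by $T$ completes the proof. ∎
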